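# Pac-Learning Recursive Arithmetic Programs in Time Independent of Recursion Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen's FORCE2 learns two-clause closed linear recursive $ij$-determinate programs by simulating them on the examples. On arithmetic problems such as *multiply*, the background theory and the simulation are both exponentially long in the number of digits of an example. We show that this cost is unnecessary. For any background of polynomial operations and inequalities on $n$-bit integers, our algorithm LEAP identifies every program in the class from equivalence queries in time polynomial in $n$. It needs neither a depth bound nor a base-case oracle. The proof rests on a gap theorem: in fixed dimension and degree, an integer orbit of a polynomial map either outgrows $n$ bits within $O(n)$ steps or has a closed form. We also show that adding a second recursive call, or any piecewise polynomial operation that is not a polynomial, makes the class unpredictable unless PSPACE has polynomial-size circuits.

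## Introduction

Integer arithmetic is a standard source of benchmarks in *inductive logic programming*. A typical task is to learn multiplication from examples, given addition and decrement. Cohen [1993] showed that a class containing this program is pac-learnable by *forced simulation*: a candidate program is run on each positive example and generalized wherever it would fail. His algorithm FORCE2 uses a function MAXDEPTH, which bounds the depth of a proof, and a function BASECASE, which recognizes instances of the base clause. He later extended the result to equivalence queries, and showed that over arbitrary background knowledge, learning without BASECASE is as hard as learning DNF [Cohen, 1995a; 1995b].

When the data are numbers, these guarantees have two weaknesses.

**Tabulated arithmetic.** The background theory is a list of ground facts, and running time is measured against the length of that list. The addition table for $n$-bit numbers has about $4^n$ entries.

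**Deep proofs.** Forced simulation visits every subgoal. Even if addition were free, one example with fifty-digit factors would take some $10^{50}$ steps. The positive examples in Cohen's *multiply* experiment have factors below seven.

We therefore ask whether a recursive arithmetic program can be learned in time polynomial in the number of digits of its examples. For *multiply* itself, one can skip ahead in the simulation by solving a recurrence. The class, however, also contains programs that iterate general polynomial maps. Closed forms are known for special shapes, such as solvable or triangular maps [Rodríguez-Carbonell and Kapur, 2007; Frohn *et al.*, 2020], while general maps are treated by incomplete methods [Moosbrugger *et al.*, 2026].

In this paper we answer the question positively, with no restriction on the shape of the map. A map may have no closed form, but *every run that is too long to simulate has one*, and it can be found by interpolation.

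The closest earlier result is due to Dimitrov [2013]. He showed that an orbit of a polynomial map in dimension $t$ is eventually polynomial along arithmetic progressions if the logarithmic height of its $k$-th point is $O(k^\alpha)$ for some $\alpha<1/t$. That is an asymptotic statement about infinite orbits of algebraic points. For integer orbits we raise the threshold $1/t$ to the optimal value 1. We also need only a finite initial segment, whose length does not depend on the coefficients of the map. This uniformity is what yields an algorithm.

## The class of learnable programs

Fix positive integers $i,j,d,\kappa$. For $n\ge1$, let $I_n=\{-2^n,\ldots,2^n\}$. An *arithmetic theory* $K$ is described by $n$, in unary, and a list of predicates of arity at most $j$. Each predicate is of one of two kinds.

- A *test* is a Boolean combination of conditions $f>0$ and $f=0$, where each $f$ is an integer polynomial of degree at most $d$. Equality is one of the tests.
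- An *operation* is a relation $Y=g(X_1,\ldots,X_a)$, where $a\ge0$ and $\kappa g$ is an integer polynomial of degree at most $d$. Examples are constants, addition, subtraction, multiplication and exact halving.

The facts of $K$ are the true instances of these predicates with all arguments in $I_n$. Thus $K$ is a finite ground theory, as FORCE2 requires, and an operation fails when it overflows. We write $\|K\|$ for the length of the *description*, with coefficients in binary. Polynomial time and size will mean polynomial in $\|K\|$.

Every clause has the head $A=p(X_1,\ldots,X_t)$, where $t\le j$ and $p$ does not occur in $K$. In the body, an operation takes bound inputs and binds a new variable, and a test has only bound arguments. Variables have depth at most $i$, so clauses are $ij$-determinate [Muggleton and Feng, 1992]. A *target program* consists of one nonrecursive clause and one clause with a single recursive literal. That literal is *closed*: all its arguments are bound. For example:

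```
mult(X,Y,Z) ← zero(X), zero(Z).
mult(X,Y,Z) ← positive(X), dec(X,X1), minus(Z,Y,Z1), mult(X1,Y,Z1).
```

We identify a goal $p(x)$ with the point $x\in I_n^t$. There are exponentially many goals.

We use the standard normal form for determinate clauses [Džeroski *et al.*, 1992; Cohen, 1995a]. Let $V$ be the set of terms of depth at most $i$ built from $X_1,\ldots,X_t$ by operations, and regard each term as a variable. Let $\bot$ contain the defining literal of each term other than $X_1,\ldots,X_t$, together with every test literal over $V$. Both sets have polynomial size. A *body* is a subset of $\bot$ that contains the defining literal of every non-head variable it mentions. The nonrecursive part of any clause is equivalent to a body.

Each $v\in V$ denotes a polynomial $g_v$ of degree at most $D=d^i$, with coefficients of polynomial length. There is a constant $M$, a power of $\kappa$, such that every $Mg_v$ has integer coefficients. We say $v$ is *defined* at $x$ if $g_w(x)\in I_n$ for $w=v$ and for every subterm $w$ of $v$.

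The *type* of a goal $x$ is the set of literals of $\bot$ whose variables are defined at $x$ and which are true there. It is the body of the least general clause covering $x$. A body $\sigma$ succeeds at $x$ exactly when $\sigma\subseteq\mathrm{type}(x)$.

## The LEAP learning algorithm

A recursive literal $L=p(v_1,\ldots,v_t)$ determines a polynomial map $\Phi_L=(g_{v_1},\ldots,g_{v_t})$. A body *binds* $L$ if it contains the defining literals of the non-head arguments of $L$. The *run* of $L$ from $x$ starts at $x_0=x$. It continues with $x_{k+1}=\Phi_L(x_k)$ as long as $\mathrm{type}(x_k)$ binds $L$. The *summary* of the run lists its distinct types in order of first occurrence.

An *$L$-program* is any set of clauses of the forms $A\leftarrow\sigma$ and $A\leftarrow\sigma,L$, where in the second form $\sigma$ binds $L$. We call these $\sigma$ its *base bodies* and *recursive bodies*, respectively. By considering a shortest proof, one obtains the following criterion.

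> (∗) An $L$-program proves $x$ if and only if some entry of the summary contains a base body and every earlier entry contains a recursive body.

A learner therefore needs only the summary. To compute it, we watch the set $F$ consisting of these integer polynomials:

- $Mg_v\pm M2^n$, for each $v\in V$;
- $M^df(g_{v_1},\ldots,g_{v_a})$, for each test literal in $\bot$ with arguments $v_1,\ldots,v_a$ and each polynomial $f$ in the definition of that test.

Let $\ell$ be the least odd prime not dividing $\kappa$, and set

$$\Lambda=\ell^{2t+1},\qquad r=2n,\qquad s=(r+1)\Lambda,\qquad T=s+Dr\Lambda. \tag{1}$$

Also set $\pi=M\prod_{\rho}\rho^{\lfloor\log_\rho r\rfloor}$, where $\rho$ ranges over the primes dividing $M$. All these numbers are polynomially bounded.

A *closed form of period $\lambda$* for an orbit $x_k=\Phi^k(x_0)$ is a list $q_0,\ldots,q_{\lambda-1}\in\mathbb Q[u]^t$, of degree less than $r$, that satisfies

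$$q_0(0)=x_s,\qquad \Phi(q_c(u))=q_{c+1}(u)\quad(0\le c<\lambda), \tag{2}$$

where $q_\lambda(u)$ means $q_0(u+1)$. The equations on the right are polynomial identities, so they can be checked directly. By induction, (2) implies $x_{s+c+\lambda u}=q_c(u)$ for all integers $u\ge0$.

The algorithm is shown in Figure 1. It uses equivalence queries [Angluin, 1988]: it proposes a program, and receives either "yes" or a misclassified goal.

```
program LEAP
  for each recursive literal L over V do
    Seen := ∅;  Base := ∅
    repeat
      H := {A ← σ : σ ∈ Base} ∪ {A ← σ,L : σ ∈ Seen, σ binds L}
      ask whether H is correct; if so, return H
      x := the counterexample;  S := summary(x, L)
      if x is positive then
        if every entry of S is in Seen then go on to the next L
        add the first entry of S not in Seen to both Seen and Base
      else
        τ := the first entry of S that contains a member of Base
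        remove one such member from Base
      endif
    endrepeat
  endfor
end

subroutine summary(x, L)
  simulate the run for T steps
  if it ends before reaching x_T then return its summary
  for λ := 1 to Λ do
    for each c < λ, interpolate q_c(u) = x_{s+c+λu} at u = 0,...,r-1
    if (2) holds then exit the loop
  endfor
  Times := {0,...,s}
  for each c < λ do
    Z := {0} ∪ {⌊ξ⌋ : ξ ≥ 0 is a real root of a nonzero f∘q_c, f ∈ F}
    add s+c+λu to Times for all z ∈ Z and u = z,...,z+π
  endfor
  for k in Times, in increasing order, do
    compute x_k, and record its type if it is new
    if that type does not bind L then exit the loop
  endfor
  return the recorded types
end
```

*Figure 1: The LEAP algorithm*

As an illustration, take the goal $\mathit{mult}(10^{50},7,7\cdot10^{50})$ and the correct recursive literal. Interpolation finds that $x_k=(10^{50}-k,\,7,\,7(10^{50}-k))$. The test *zero(X)* contributes a root at time $10^{50}$, so the subroutine examines that subgoal without generating its ancestors.

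In general the closed form depends on the example as well as the clause. Consider the recursive call

$$(W,X,Y,Z)\mapsto\bigl(W,\;X+1,\;Z,\;(W-X+1)Z+XY\bigr).$$

From $(-1,0,0,1)$, the last argument takes the values $1,0,1,-2,9,-44,\ldots$. These are the signed derangement numbers, and they soon overflow. From $(2,0,0,1)$ it takes the values $1,3,7,13,\ldots$ of $k^2+k+1$. From $(m,0,0,1)$, for any $m\ge0$, it follows a Charlier polynomial of degree $m$. Thus one clause can have closed forms of every degree, as well as runs with none.

## Formal results

**Theorem 1** *Given the description of an arithmetic theory $K$, LEAP identifies any target program over $K$ from equivalence queries in time polynomial in $\|K\|$. Each hypothesis is a closed linear recursive $ij$-determinate program that can be evaluated in polynomial time.*

When hypotheses can be evaluated in polynomial time, each equivalence query can be replaced by a test on polynomially many random examples [Angluin, 1988]. This gives the following.

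**Corollary 1** *Target programs over arithmetic theories are pac-learnable from labeled examples alone, with $L$-programs as hypotheses, in time polynomial in $\|K\|$, $1/\epsilon$ and $\log(1/\delta)$.*

The main step is to show that the search for a closed form always succeeds.

**Theorem 2 (gap theorem)** *Let $\Phi:\mathbb Q^t\to\mathbb Q^t$ be a polynomial map of degree at most $D$, where $D\ge1$. Let $\ell$ be an odd prime that divides no denominator of its coefficients, and define $\Lambda,r,s,T$ by (1). If $x_k=\Phi^k(x_0)$ lies in $I_n^t$ for $0\le k\le T$, then the orbit has a closed form of period at most $\Lambda$.*

For integer coefficients one may take $\ell=3$, so that $T=(2Dn+2n+1)3^{2t+1}$. The map $X\mapsto2X$ shows that linear dependence on $n$ is optimal.

The proof adapts Poonen's [2014] argument for $p$-adic interpolation of iterates, which builds on work of Skolem, Bell, Ghioca and Tucker. Poonen treats maps congruent to the identity. Our maps may be singular modulo $\ell$, so we use maps that are idempotent modulo $\ell$. Comparing the size of a finite difference with its divisibility is a classical device; see Hall [1971].

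**Proof.** Let $\mathcal O$ be the ring of rationals whose denominators are prime to $\ell$. Congruences between polynomials are coefficientwise.

*Step 1: an idempotent iterate.* Two of $x_0,\ldots,x_{\ell^t}$ agree modulo $\ell$, say $x_{k_0}\equiv x_{k_0+m}$ with $m\ge1$ and $k_0+m\le\ell^t$. Put $a=x_{k_0}$, let $W$ be a tuple of $t$ variables, and define

$$\Psi(W)=\frac{\Phi^m(a+\ell W)-a}{\ell}.$$

The constant term of the numerator is divisible by $\ell$, and its terms of degree $h\ge1$ are divisible by $\ell^h$. Hence $\Psi\in\mathcal O[W]^t$, and $\Psi$ is affine modulo $\ell$.

Represent this affine map by a $(t+1)\times(t+1)$ matrix $E$ over $\mathbb F_\ell$. By the Cayley–Hamilton theorem, $E$ has at most $\ell^{t+1}$ distinct powers. A finite cyclic semigroup contains an idempotent, so $E^{2\gamma}=E^\gamma$ for some $1\le\gamma\le\ell^{t+1}$. Let $\Theta=\Psi^\gamma$ and $\lambda=m\gamma\le\Lambda$. Then

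$$\Theta\circ\Theta\equiv\Theta\pmod\ell,\qquad a+\ell\,\Theta^h(0)=x_{k_0+h\lambda}\quad(h\ge0).$$

*Step 2: finite differences are highly divisible.* Let $U$ be the $\mathcal O$-linear operator $f\mapsto f\circ\Theta$ on $\mathcal O[W]$. By Step 1, $U^2-U$ maps $\mathcal O[W]$ into $\ell\,\mathcal O[W]$. Therefore, for every $f$,

$$(U^2-U)^rf=\sum_{h=0}^r(-1)^{r-h}\binom rh f\circ\Theta^{r+h}\in\ell^r\mathcal O[W].$$

Let $k\ge s$. Then $b=k-k_0-r\lambda$ is nonnegative. Take for $f$ each coordinate of $\Phi^b(a+\ell W)$, and evaluate at $W=0$. This gives

$$\sum_{h=0}^r(-1)^{r-h}\binom rh x_{k+h\lambda}\in\ell^r\mathcal O^t. \tag{3}$$

*Step 3: the differences vanish.* Suppose also that $k+r\lambda\le T$. Each coordinate of the sum in (3) is then an integer of absolute value at most $2^r2^n=8^n$. It is divisible by $\ell^r\ge9^n$, so it is zero.

Hence for each $c<\lambda$ there is a polynomial vector $q_c$ of degree less than $r$ such that $q_c(u)=x_{s+c+\lambda u}$ whenever $u\ge0$ and $s+c+\lambda u\le T$. The same equation holds for $c=\lambda$, with $q_\lambda(u)=q_0(u+1)$.

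*Step 4: the formula persists.* Since $s+Dr\lambda\le T$, the equation in Step 3 holds for all $c\le\lambda$ and $u=0,\ldots,Dr-1$. For $c<\lambda$, each coordinate of $\Phi(q_c(u))-q_{c+1}(u)$ therefore has $Dr$ roots. Its degree is at most $D(r-1)$, so it is identically zero. This proves (2). ∎

We next bound the number of types. The *signature* of a point $x\in\mathbb Z^t$ consists of $x\bmod M$ and the signs at $x$ of all polynomials in $F$.

**Lemma 1** *The signature of a goal determines its type. The number $N$ of types is polynomial.*

**Proof.** Whether $g_v(x)$ is an integer depends only on $x\bmod M$. Whether $|g_v(x)|\le2^n$, and whether a test holds, depend only on the signs. This proves the first claim.

For fixed degree and fixed $t$, a family of $m$ real polynomials in $t$ variables realizes $O(m^t)$ sign vectors in $\{-,0,+\}^m$ [Pollack and Roy, 1993]. The members of $F$ have degree at most $dD$, so $N=O(M^t|F|^t)$. ∎

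**Lemma 2** *The subroutine* summary *returns the summary of the run in polynomial time.*

**Proof.** This is clear if the run ends before $x_T$. Otherwise Theorem 2 gives a closed form, and interpolation with its period recovers it. Any list that passes the check (2) describes the orbit correctly. In what follows, $x_k$ denotes the whole orbit of $\Phi_L$, of which the run is an initial segment.

Each $q_c$ has degree less than $r$ and is integral at $r$ consecutive integers, so it is integral at all integers. For $1\le h<r$, the identity $\binom\pi h=\frac\pi h\binom{\pi-1}{h-1}$ and the choice of $\pi$ show that $M$ divides $\binom\pi h$. Writing $\Delta$ for the forward difference, Newton's formula gives

$$q_c(u+\pi)=\sum_{h<r}\binom\pi h\Delta^hq_c(u)\equiv q_c(u)\pmod M.$$

Suppose that $k=s+c+\lambda u$ is not in *Times*. Then $u>\pi$, and no nonzero $f\circ q_c$ with $f\in F$ has a root in $[u-\pi,u]$. So $x_k$ has the same signature as the earlier point $x_{k-\lambda\pi}$. By Lemma 1, the first occurrence of every type in the run lies in *Times*.

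If the run is finite, its last goal is such a first occurrence, because it is the only goal whose type does not bind $L$. The final loop therefore never passes the end of the run, and it records exactly the summary.

The polynomials $q_c$ and $f\circ q_c$ have degree $O(n)$ and coefficients of polynomial length. The integer parts of their real roots have polynomial length by Cauchy's bound, and can be found in polynomial time by Sturm sequences and bisection [Basu *et al.*, 2006]. Thus *Times* consists of polynomially many numbers of polynomial length, and each required $x_k$ is computed in polynomial time. ∎

The remaining argument is an elimination scheme of the kind used for nested differences and decision lists [Helmbold *et al.*, 1990].

**Proof of Theorem 1.** By (∗) and Lemma 2, hypotheses can be evaluated in polynomial time. For a given $L$, each type enters *Seen* at most once and leaves *Base* at most once. LEAP therefore makes at most $|V|^t(2N+1)$ queries and runs in polynomial time. It remains to show that it never abandons the target's recursive literal $L$.

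Let the target have base body $B$ and recursive body $R$. Call a goal *true* if the target proves it. We show that two invariants hold while $L$ is being tried:

(a) every member of *Seen* contains $B$ or $R$;

(b) every member of *Seen* that contains $B$ is in *Base*.

Both hold initially.

Let $x$ be a positive counterexample, and let $x_0,\ldots,x_k$ be its shortest proof in the target. The last type contains $B$, and the earlier ones contain $R$ and bind $L$. If all these types were in *Seen*, then by (b) the hypothesis $H$ would prove $x$. So the summary has an entry outside *Seen*, and the first such entry contains $B$ or $R$. Thus $L$ is not abandoned, and the update preserves both invariants.

Now let $x$ be a negative counterexample. Since $H$ proves $x$, criterion (∗) shows that $\tau$ exists and that each earlier entry contains a member of *Seen*. By (a), each earlier entry contains $B$ or $R$. A false goal whose type contains $B$ or $R$ must have $R$ in its type, and its successor must be false. By induction along the run, the first goal of type $\tau$ is false, so $B\not\subseteq\tau$. The body removed from *Base* is a subset of $\tau$, and so does not contain $B$. Both invariants are preserved. ∎

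Lemma 1 explains why Cohen's DNF-hardness result does not apply: over arithmetic, goals have only polynomially many types.

LEAP's hypotheses may have more than two clauses. If the user supplies a base-case test, as for FORCE2, two clauses suffice. Call a literal $\beta\in\bot$ a *base-case test* if, on true goals, it holds exactly when the target's base clause does. For *multiply*, the literal *zero(X)* is one.

**Theorem 3** *Given a base-case test, target programs over arithmetic theories are pac-learnable in polynomial time with target programs as hypotheses.*

**Proof.** We perform Cohen's forced simulation on summaries. For each $L$, start with $C_{base}=C_{rec}=\bot$. For each positive example, find the first entry of its summary that contains $\beta$, and reject $L$ if there is none. Intersect $C_{base}$ with that entry, and intersect $C_{rec}$ with every earlier entry.

Intersections of bodies are bodies, and the earlier entries all bind $L$. The result is therefore a target program, and by (∗) it covers the positive examples. Return it if it covers no negative example. By Lemma 2, all this takes polynomial time.

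For the correct $L$, the first goal satisfying $\beta$ is the last goal of the example's shortest proof. Hence $C_{base}\supseteq B$ and $C_{rec}\supseteq R$ throughout, and no negative example is covered. So some consistent program is returned.

There are at most $4^{|\bot|}|V|^t$ programs in normal form. By the bound of Blumer *et al.* [1987], a sample of size $\epsilon^{-1}\ln(4^{|\bot|}|V|^t/\delta)$ suffices. ∎

## Hardness results

A class is *predictable* if it is pac-learnable in polynomial time using any hypotheses that can be evaluated in polynomial time. Schapire [1990] proved that every concept in a predictable class over bit strings is computed exactly by a circuit of polynomial size. To limit Theorem 1, it is therefore enough to exhibit programs that are hard to evaluate.

Call $g:\mathbb Z^a\to\mathbb Z$ *piecewise polynomial* if $\mathbb Z^a$ is a finite union of sets defined by tests, on each of which $g$ agrees with a rational polynomial. Absolute value, maximum and truncated subtraction are examples. Let $K_n$ be the theory on $I_n$ with operations $1,+,-,\times$ and tests $=,<$.

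**Theorem 4** *In each of the following cases there is a fixed two-clause closed determinate program for which it is PSPACE-hard to decide, given $n$ in unary and a goal, whether the goal is provable.*

1. *The program has one recursive call, and $K_n$ is extended by any one piecewise polynomial operation $g$ that is not a polynomial.*
2. *The program has two recursive calls, and the theory is $K_n$.*

**Proof.** By padding, some PSPACE-complete language is decidable in linear space. The standard simulation of a tape by counters [Fischer *et al.*, 1968] gives a fixed deterministic counter machine for it. The machine receives a word $w$ as the binary number $1w$, and keeps its counters nonnegative and below $2^{O(|w|)}$.

Write a configuration as $y=(y_0,\ldots,y_m)$, where $y_0$ numbers the state. We may assume that state $u$ inspects one counter $y_{e(u)}$ and adds a fixed vector $\eta_{u,b}$ to $y$, where $b=1$ if that counter is zero and $b=0$ otherwise. Halting states add the zero vector, and one of them is the accepting state.

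*Case 1.* Let $\nu$ exceed the degree of every piece of $g$. If the $\nu$-th difference of $g$ in each coordinate vanished identically, then Newton's formula, applied to one coordinate at a time, would make $g$ a polynomial. So we can fix all but one argument of $g$ and obtain $h:\mathbb Z\to\mathbb Z$ with $\Delta^\nu h\not\equiv0$.

Along this line, every test is eventually constant in each direction. Thus $h$ agrees with a polynomial of degree less than $\nu$ near $+\infty$, and with one near $-\infty$. It follows that $\Delta^\nu h$ has finite nonempty support $J$. Choose $a\in J$ and put

$$z(X)=(\Delta^\nu h)(X+a)\prod_{a'\in J\setminus\{a\}}(X+a-a').$$

This is a fixed term in the available operations. It equals a nonzero integer $c$ at $X=0$, and zero elsewhere.

Represent the configuration $y$ by the goal $X=cy$. Let the recursive call be

$$X\mapsto X+\sum_{u,b}z\Bigl((X_0-cu)^2+\bigl(z(X_{e(u)})-cb\bigr)^2\Bigr)\,\eta_{u,b}.$$

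The outer $z$ has argument zero only for the applicable pair $(u,b)$, so the call performs one step of the machine. The base clause tests whether $X_0$ is $c$ times the number of the accepting state.

*Case 2.* A goal holds the counters, an indicator bit $S_u$ for each state $u$, and a bit $G$ that guesses $b$. The inspected counter is $C=\sum_uS_uy_{e(u)}$, and the guess is wrong exactly when $(2G-1)(2C-1)>0$. The base clause tests

$$S_{acc}+(1-S_{acc})(2G-1)(2C-1)>0,$$

so it covers accepting configurations and wrong guesses.

The next configuration under the guess $G$ is an integer polynomial in the arguments. The recursive clause calls $p$ on it twice, once with each new guess. The call with the wrong guess succeeds at once, and the other continues the computation. Hence the initial configuration, with the correct guess, is provable exactly when the machine accepts.

In both cases, all intermediate values in the simulation have $O(|w|)$ bits. Some $n=O(|w|)$ therefore avoids overflow. ∎

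The argument for Case 1 also applies to integer quotient and remainder, using $z(X)=\lfloor1/(X^2+1)\rfloor$ or $z(X)=1-(1\bmod(X^2+1))$. Combining Theorem 4 with Corollary 1 and Schapire's theorem gives a dichotomy.

**Corollary 2** *Assume that PSPACE does not have polynomial-size circuits. Extend $K_n$ by a fixed finite set of piecewise polynomial operations. Then target programs are predictable in time polynomial in $n$, for every fixed $i$ and $j$, if and only if all the added operations are polynomials.*

## Concluding remarks

We have shown that over polynomial arithmetic, the class learned by FORCE2 can be learned in time polynomial in the number of digits, although its proofs may be exponentially deep. Neither MAXDEPTH nor BASECASE is needed, and a base-case test restores two-clause output.

Lemma 2 also has a consequence outside learning. Consider a loop that applies one polynomial update of bounded degree to a fixed number of $n$-bit registers. One can decide in polynomial time whether it reaches a state satisfying a given test before it overflows. Bacik *et al.* [2025] use $p$-adic interpolation to give a randomized polynomial-time algorithm for an incomparable problem: finding zeros of linear recurrences of fixed order, where time is bounded but values are not. Mallahi Karai and Weiß [2026] prove a linear bound on the preperiod of polynomial orbits modulo prime powers, which is related to the congruence (3).

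LEAP has not been implemented, and its worst-case constants are large. However, a closed form certifies itself, so an implementation could try low degrees and short periods long before step $T$.

Two questions remain open. The first concerns exact division by a variable, which fails when the remainder is nonzero. It turns the recursive call into a rational map, and neither Theorem 2 nor Theorem 4 applies to it. The second concerns large numerical constants that are not named in $K$. We do not know which programs containing such constants can be learned in time polynomial in their length.
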